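# A Short Proof of the Sharpness Generalization Bound for Hyperbolic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic neural networks (HNNs) embed hierarchical data in spaces of negative curvature. Fan et al. (2025) bound the population loss of an HNN by its training loss, its sharpness, a complexity term, and four terms that depend on the curvature and the tangent point. Their proof develops Lipschitz estimates for the hyperbolic operations and then imports a Euclidean PAC-Bayesian bound. In this paper, we give a short direct proof. We select a separated set of parameters greedily, in order of decreasing population loss, count it by comparing volumes, and apply Hoeffding's inequality to its members. No hyperbolic estimate, Gaussian measure or PAC-Bayesian theorem is used. The result holds for every loss with values in $[0,1]$, has a smaller complexity term, and contains none of the four geometric terms. We also show that a normalization of the loss, left implicit in the original statement, is necessary.

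**Keywords:** Hyperbolic neural networks, Sharpness, Generalization bound, Packing number.

## 1 Introduction

Hyperbolic neural networks (HNNs) replace the linear operations of a neural network by their counterparts on the Poincaré ball (Ganea et al., 2018). Their accuracy depends on the curvature of the ball. To explain this dependence, Fan et al. (2025, Theorem 8) bound the population loss of an HNN in terms of the sharpness of its training loss, and they use the bound to motivate a method for learning the curvature.

Their proof compares the HNN with a Euclidean network. It takes six theorems on the Lipschitz continuity of hyperbolic operations, a theorem on changing the tangent point, and two further lemmas. The probabilistic step is quoted from Foret et al. (2021).

In this paper, we prove the bound directly. The training loss plus the sharpness at $w$ dominates the training loss at every point within distance $\rho$ of $w$. It is therefore enough to find, before seeing the sample, a small set of parameters such that every $w$ is within distance $\rho$ of a member whose population loss is essentially no smaller. Repeatedly picking the worst remaining parameter and deleting its neighborhood produces such a set. The chosen points are $\rho$-separated, so there are few of them.

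The paper makes three contributions.

- We prove the bound of Fan et al. from two elementary lemmas and Hoeffding's inequality.
- We remove its Lipschitz hypotheses and its four geometric terms, and we reduce its complexity term.
- We extend it to curvatures and tangent points chosen from the data.

## 2 Related Work

### 2.1 PAC-Bayesian Sharpness Bounds

Foret et al. (2021) derive their Euclidean bound from the PAC-Bayesian theorem of McAllester (1999). They compute the divergence between two Gaussians, take a union bound over prior variances, and estimate a chi-square tail. This controls a randomly perturbed network. To return to the network itself, they assume that Gaussian perturbation does not decrease the population loss. The scheme has been adapted to Fisher geometry (Kim et al., 2022), Riemannian parameter spaces (Truong et al., 2023), and Boolean weights (Tran, 2026).

The argument of Foret et al. does not depend on the architecture. Applying it directly to the hyperbolic loss is the shortest route we know from earlier work to the bound of Fan et al. That route still needs the perturbation assumption, which is not among the hypotheses of Fan et al. Our proof needs neither the assumption nor any of the Gaussian steps.

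### 2.2 Covering and Packing Arguments

The closest argument to ours is that of Norton and Royset (2023). They bound the population loss by the largest training loss in a neighborhood, on a compact parameter set and without Lipschitz continuity. To our knowledge, the idea of applying concentration only at a maximizer of the population loss in each ball of a cover is theirs, and we borrow it. Cha et al. (2021) give a related bound that involves the VC dimension of each cell.

A fixed cover must use balls of radius $\rho/2$. On the region $\|w\|\le\rho$, the usual volume estimate then gives $5^d$ balls in dimension $d$, whereas the leading term of the desired bound pays for $4^d$. We replace the cover by a greedy selection, which needs no continuity and yields a $\rho$-separated set. We count this set by the classical method of Blichfeldt (1929); see also Rankin (1955). Stratifying the parameters by norm is the standard device of structural risk minimization (Shawe-Taylor et al., 1998).

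## 3 HNNs and Their Generalization Bound

We fix the notation in Section 3.1 and state the bound to be proved in Section 3.2.

### 3.1 Hyperbolic Neural Networks

The Poincaré ball of curvature $-c$ is $\{x: c\|x\|^2<1\}$, where $\|\cdot\|$ is the Euclidean norm. Given a tangent point $y$, an HNN computes the embedding

$$
x\mapsto \mathrm{expm}^c_y\big(f_a(\mathrm{logm}^c_y(x))\big)\oplus_c b .
$$

Here $f_a$ is a feed-forward map, $\mathrm{expm}$ and $\mathrm{logm}$ are the exponential and logarithmic maps, and $\oplus_c$ is Möbius addition. A hyperbolic multinomial logistic regression turns the embedding into class probabilities. We never need the formulas for these operations.

**Losses.** The parameter vector $w$ ranges over a set $\mathcal W\subseteq\mathbb R^d$. The loss on an example $z=(x,\iota)$ with label $\iota$ is $l(w,c,y,z)$, and it is measurable in $z$. For a sample $\mathcal S=(z_1,\dots,z_n)$ drawn independently from $\mathcal D$, with $n\ge2$, put

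$$
\mathcal L_{\mathcal D}(w,c,y)=\mathbb E_{z\sim\mathcal D}\,l(w,c,y,z),\qquad
\mathcal L_{\mathcal S}(w,c,y)=\frac1n\sum_{i=1}^n l(w,c,y,z_i).
$$

We omit $c$ and $y$ when they are fixed.

**Sharpness.** For $\rho>0$, define

$$
\mathcal L^{\rm sharp}_{\mathcal S}(w)=\sup_{\|\epsilon\|\le\rho}\mathcal L_{\mathcal S}(w+\epsilon)-\mathcal L_{\mathcal S}(w).
$$

Throughout, $\epsilon$ is restricted so that $w+\epsilon\in\mathcal W$. Logarithms are natural.

### 3.2 The Bound of Fan et al.

Fan et al. assume that the loss is $L'_{\mathcal L}$-Lipschitz in the predicted probability, that the classifier is $L_p$-Lipschitz in its input, and that $f_a$ is Lipschitz. Their Theorem 8 asserts that, with probability at least $1-\delta$,

$$
\mathcal L_{\mathcal D}(w)\le \mathcal L_{\mathcal S}(w)+\mathcal L^{\rm sharp}_{\mathcal S}(w)+\mathcal E'_{l_{gen}}+\mathcal G, \tag{1}
$$

where

$$
\mathcal E'_{l_{gen}}=\sqrt{\frac{d\log\Big(1+\frac{\|w\|^2}{\rho^2}\big(1+\sqrt{\log(n)/d}\,\big)^2\Big)+4\log\frac n\delta+8\log(6n+3d)}{n-1}} \tag{2}
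$$

and $\mathcal G=\mathcal E_{l_y}+\mathcal E_{l_c}+\mathcal E'_{l_y}+\mathcal E'_{l_c}$. It also asserts that the remainder $\mathcal E'_{l_{gen}}+\mathcal G$ tends to $\mathcal E'_{l_{gen}}$ as $c\to0$ and $y\to0$.

**The geometric terms.** Each of the four terms is $L'_{\mathcal L}L_p$ times a nonnegative expression that does not involve the loss. They appear in two versions.

- In the proof of Fan et al., each summand is $O(c)$ or $O(\|y\|)$ for fixed inputs and weights. The limit assertion concerns this version.
- In their statement, the terms are enlarged to closed forms, defined for $c<1$. These satisfy $\mathcal G\ge 16L'_{\mathcal L}L_p/\sqrt c$, because $\mathcal E_{l_c}$ and $\mathcal E'_{l_c}$ each contain $L'_{\mathcal L}L_p$ times a constant $L_{\oplus_{c0}}\ge 8/\sqrt c$.

We prove (1) with $\mathcal G=0$. This implies both versions and makes the limit assertion an identity.

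**Conventions.** We make explicit two points that the original statement leaves implicit. First, the loss takes values in $[0,1]$, as in the PAC-Bayesian theorem on which the original proof rests. Section 4.2 shows that (1) is false without some such normalization. Second, $c$ and $y$ are fixed before the sample is drawn, while $w$ may depend on the sample in any way. Section 4.2 also treats data-dependent $c$ and $y$.

## 4 Generalization Analyses in HNNs

### 4.1 Proof of the Bound

Two auxiliary lemmas precede the theorem. A set is *$\rho$-separated* if any two of its points are at distance at least $\rho$. All balls are closed.

**Lemma 1.** *A $\rho$-separated subset $Q$ of a ball of radius $r\rho$ in $\mathbb R^d$ has at most $9(1+r^2)^{2d}$ points.*

*Proof.* Rescale so that $\rho=1$. If $s\ge1$ points $q_1,\dots,q_s$ of $Q$ lie within distance $2/3$ of a point $u$, then

$$
s(s-1)\le\sum_{i,j}\|q_i-q_j\|^2=2s\sum_i\|q_i-u\|^2-2\Big\|\sum_i(q_i-u)\Big\|^2\le\frac{8s^2}{9},
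$$

so $s\le9$. This settles the case $r\le2/3$.

Let $r>2/3$. The balls of radius $2/3$ centered at the points of $Q$ lie in a ball of radius $r+2/3$, and they cover no point more than nine times. Comparing volumes gives $|Q|\le9(1+3r/2)^d$. Since $2r+r^3>44/27>3/2$, we have $1+3r/2\le(1+r^2)^2$. ∎

**Lemma 2.** *Let $K\subset\mathbb R^d$ be bounded, let $F:K\to[0,1]$ be any function, and let $\rho,\eta>0$. There is a finite $\rho$-separated set $Q\subseteq K$ such that every $w\in K$ has some $q\in Q$ with*

$$
\|q-w\|\le\rho\qquad\text{and}\qquad F(w)\le F(q)+\eta .
$$

*Proof.* Among the remaining points of $K$, choose a point $q$ at which $F$ is within $\eta$ of its supremum over those points. Delete the ball of radius $\rho$ around $q$, and repeat. The chosen points are $\rho$-separated, so by Lemma 1 nothing remains after finitely many steps. For each $w$, take the point $q$ whose ball deleted it. ∎

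The only outside result we use is the inequality of Hoeffding (1963): if $X_1,\dots,X_n$ are independent with values in $[0,1]$ and common mean $\mu$, then $\Pr\big(\mu>\frac1n\sum_iX_i+t\big)\le e^{-2nt^2}$ for every $t>0$.

**Theorem 1.** *Fix any $c$, $y$, $\mathcal D$, $\rho>0$ and $\delta\in(0,1)$, and let the loss take values in $[0,1]$. Put*

$$
h(w)=d\log\Big(1+\frac{\|w\|^2}{\rho^2}\Big),\qquad
\mathcal E_\delta(w)=\sqrt{\frac{h(w)+\frac12\log\frac n\delta+3}{n}} .
$$

*With probability at least $1-\delta$, every $w\in\mathcal W$ satisfies*

$$
\mathcal L_{\mathcal D}(w)\le\mathcal L_{\mathcal S}(w)+\mathcal L^{\rm sharp}_{\mathcal S}(w)+\mathcal E_\delta(w). \tag{3}
$$

*In particular, (1) holds with $\mathcal G=0$, and hence with every $\mathcal G\ge0$.*

*Proof.* For $k=1,\dots,n$, apply Lemma 2 to $K_k=\{w\in\mathcal W:h(w)\le k\}$ with $F=\mathcal L_{\mathcal D}$ and $\eta=1/(4n)$. The resulting set $Q_k$ does not depend on $\mathcal S$. The set $K_k$ lies in a ball of radius $r\rho$ with $(1+r^2)^d=e^k$, so Lemma 1 gives $|Q_k|\le9e^{2k}$.

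Put

$$
t_k=\sqrt{\frac{k+\frac12\log(9n/\delta)}{n}},\qquad\text{so that}\qquad 9e^{2k}e^{-2nt_k^2}=\frac\delta n .
$$

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$
\mathcal L_{\mathcal D}(q)\le\mathcal L_{\mathcal S}(q)+t_k\qquad\text{for all }k\le n\text{ and all }q\in Q_k. \tag{4}
$$

Assume (4) and let $w\in\mathcal W$. If $\mathcal E_\delta(w)\ge1$, then (3) is trivial. Otherwise $h(w)<n$, so $k=\lfloor h(w)\rfloor+1$ is at most $n$, and $w\in K_k$. For the point $q\in Q_k$ given by Lemma 2,

$$
\mathcal L_{\mathcal D}(w)\le\mathcal L_{\mathcal D}(q)+\frac1{4n}
\le\mathcal L_{\mathcal S}(q)+t_k+\frac1{4n}
\le\mathcal L_{\mathcal S}(w)+\mathcal L^{\rm sharp}_{\mathcal S}(w)+t_k+\frac1{4n}.
$$

Since $k\le h(w)+1$, we have $\mathcal E_\delta(w)^2-t_k^2\ge(2-\log3)/n>1/(2n)$. Dividing by $\mathcal E_\delta(w)+t_k<2$ gives $\mathcal E_\delta(w)-t_k>1/(4n)$, which proves (3).

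Finally, $\mathcal E_\delta(w)\le\mathcal E'_{l_{gen}}$. Each of the three terms in its numerator is at most the corresponding term in (2), and its denominator is larger. ∎

In (3), the curvature affects the bound only through the training loss and its sharpness. This is the conclusion that Fan et al. use to motivate curvature learning.

### 4.2 Learned Curvatures and the Role of the Assumptions

The same argument allows the geometry to be chosen after seeing the sample.

**Corollary 1.** *Let $\Gamma_1,\dots,\Gamma_M$ be fixed nonempty sets of pairs $(c,y)$. Suppose that for all these pairs the loss is defined on the same parameter set and data space, with values in $[0,1]$. With probability at least $1-\delta$, for all $j$, all $(c,y)\in\Gamma_j$ and all $w\in\mathcal W$,*

$$
\mathcal L_{\mathcal D}(w,c,y)\le\sup_{(c',y')\in\Gamma_j}\ \sup_{\|\epsilon\|\le\rho}\mathcal L_{\mathcal S}(w+\epsilon,c',y')+\mathcal E_{\delta/M}(w).
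$$

*If $M\le n^7$, the last term is at most $\mathcal E'_{l_{gen}}$.*

*Proof.* Fix $j$. Repeat the proof of Theorem 1 with $\delta/M$ in place of $\delta$, with $\eta=1/(8n)$, and with $F(w)=\sup_{(c,y)\in\Gamma_j}\mathcal L_{\mathcal D}(w,c,y)$. Attach to each selected point $q$ a pair $(c_q,y_q)\in\Gamma_j$ such that $F(q)\le\mathcal L_{\mathcal D}(q,c_q,y_q)+1/(8n)$, and apply Hoeffding's inequality at $(q,c_q,y_q)$. The total slack is again $1/(4n)$. A union bound over $j$ gives the first claim. The second follows from $\frac12\log(n^8/\delta)\le4\log(n/\delta)$. ∎

Taking singletons, (1) holds with $\mathcal G=0$ when $(c,y)$ is learned from any fixed list of $n^7$ candidates. Taking intervals, $c$ may be learned freely in $(0,1]$, provided that the sharpness also ranges over a window of curvatures of length $n^{-7}$.

**The range of the loss.** The Lipschitz hypothesis of Fan et al. makes the loss bounded, since there are finitely many labels and probabilities lie in $[0,1]$. If its values lie in an interval of length $B$, rescaling gives (3) with $B\,\mathcal E_\delta(w)$ as the last term.

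Some dependence on the range is unavoidable. Take any network satisfying their hypotheses, a fixed $w$, a single input, two equally likely labels $\iota\in\{0,1\}$, and an odd $n$. Add $B\iota$ to the loss. This changes neither the Lipschitz constants, nor the sharpness, nor $\mathcal E'_{l_{gen}}+\mathcal G$. With probability $1/2$, however, it increases $\mathcal L_{\mathcal D}(w)-\mathcal L_{\mathcal S}(w)$ by at least $B/(2n)$. For large $B$, inequality (1) therefore fails with probability at least $1/2$.

**The closed forms.** For the usual losses, the closed-form version of (1) needs no normalization, but only because its right side is very large. Let the loss be $\varphi(p)$, where $p$ is the probability of the correct label and $\varphi$ is $L'_{\mathcal L}$-Lipschitz on $[0,1]$. Then $\mathcal L_{\mathcal D}-\mathcal L_{\mathcal S}\le L'_{\mathcal L}$.

Suppose that some class probability varies by at least $1/8$ over the Poincaré ball. The ball has Euclidean diameter $2/\sqrt c$, so $L_p\ge\sqrt c/16$, and hence $\mathcal G\ge L'_{\mathcal L}$. Inequality (1) then holds for every sample, however $c$ and $y$ are chosen. The informative version of (1) is thus the one whose geometric terms vanish in the limit, and Theorem 1 removes those terms altogether.

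## 5 Conclusion

In this paper, we have proved the sharpness generalization bound for HNNs from a greedy selection, a volume comparison, and Hoeffding's inequality. The proof applies to every normalized loss and shows that the curvature and the tangent point require no additive penalty. Since it never uses the form of the network, it also covers deep HNNs and networks on products of hyperbolic spaces.

Our complexity term, like the original one, grows with the number of parameters. It remains to find hyperbolic models in which the selected sets can be counted by a smaller, intrinsic dimension.
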